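# Nowhere smooth equilibria for teams of three

Claude

*Autonomous unpublished manuscript*

## Abstract

A team consists of one consumer and two producers, who must agree on the quality of a good. If consumers satisfy a Spence–Mirrlees condition and marginal wages reveal the producers' types, the equilibrium matching is known to be unique and given by a map. We show that this map need not be smooth anywhere.

For every dimension and every $\beta\in(0,1)$, we exhibit a market whose quality space is a union of two flat tori and which has the following property. For an open and dense set of small smooth perturbations of the costs and populations, the density of traded qualities is not $\beta$-Hölder at any point, and neither is the derivative of the matching map. In one such market the density is an affine function of Weierstrass's function. If either category of producers is removed, all these equilibria become smooth.

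In a second example, the quality space is an interval and the matching map is $C^1$ on no subinterval. In both examples the producers do not satisfy the Spence–Mirrlees condition.

# 1 Introduction

Consider a good whose production requires one worker from each of $N$ trades. It comes in different qualities $z\in Z$, and every buyer and every worker has a type. Carlier and Ekeland [2] proved that this market has an equilibrium. They also proved that the distribution $\nu$ of traded qualities, called the product line, is unique as soon as one category has absolutely continuous types and satisfies a Spence–Mirrlees condition. As in Chiappori, McCann and Nesheim [3], the equilibrium teams solve an optimal transportation problem with $N+1$ marginals.

Later work extended much of the two-marginal theory to this problem. Suppose that consumers satisfy the Spence–Mirrlees condition, and that a producer's type can be recovered from the quality and its marginal cost. Then the consumer determines the whole team, as shown by Pass [14] and by Kim and Pass [11]. Under nondegeneracy assumptions, the product line has a density [14], and the teams lie on a Lipschitz manifold of the smallest possible dimension [13]. In the survey [15], the conditions behind these results are presented as the multi-marginal counterparts of twist and nondegeneracy.

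The next question is whether smooth data give a smooth equilibrium. One cannot expect this everywhere, even for two marginals (Loeper [12]). For two marginals, however, De Philippis and Figalli [5] proved partial regularity. If the cost is smooth, nondegenerate and twisted in both variables, and the densities are smooth and bounded away from zero and infinity, then the optimal map is smooth outside a closed null set.

We prove that the conditions of [11, 14] imply no such theorem for teams. Our main result, Theorem 1, concerns the smooth perturbations of a market on flat tori, with $N=2$ and two varieties of the good. Each perturbed market has a unique product line, with a positive continuous density. For an open and dense set of perturbations, this density fails to be $\beta$-Hölder at *every* point. The exponent $\beta>0$ can be prescribed in advance, and the dimension is arbitrary. Theorem 2 treats a class of markets with a connected one-dimensional quality space. There even continuity of the density can fail on every interval; we do not claim that this second example is stable.

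The mechanism is specific to teams. A producer may be indifferent between several distant qualities. A shortage at one of them then changes wages at the others. With one category of producers, the disturbance reaches finitely many qualities. With two, it passes from one category to the other indefinitely, and it may be compressed at each passage. Such indifferences are essential here. Our results say nothing against partial regularity when *all* categories satisfy the Spence–Mirrlees condition, as for Wasserstein barycenters [1].

The closest earlier examples known to us are the fractal optimal maps of Di Marino, Gerolin and Nenna [6] for the repulsive harmonic cost. There, every plan carried by a certain hyperplane is optimal and the potentials are quadratic, so the irregularity comes from a choice among solutions. Here it is forced. Costs that depend on the quality through a non-injective map appear in the generalized barycenters of [4]. Chains of indifferences resemble the chains of characteristics studied by John [9]. The alternative between smoothness and roughness everywhere is familiar for Weierstrass-type invariant graphs, see Kaplan, Mallet-Paret and Yorke [10]. In our problem the underlying dynamics depends on the unknown prices, and disturbances travel along it in both directions.

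Section 2 describes the model and section 3 states the main result. Equilibria are constructed in section 4. Section 5 proves the alternative, and section 6 shows that the regular case is exceptional. Section 7 contains the Weierstrass example and the case of a single category of producers. Section 8 deals with a connected quality space. One technical lemma is proved in the appendix.

# 2 The model

## 2.1 Equilibria

The quality space $Z$ and the type spaces $X_0,\dots,X_N$ are compact metric spaces. Category $0$ consists of the consumers. Category $j$ has a type distribution $\mu_j$ and a continuous cost $c_j(x,z)$. Given a continuous transfer $\varphi_j$ on $Z$, put
$$\varphi_j^{c_j}(x)=\min_{z\in Z}\{c_j(x,z)-\varphi_j(z)\},$$
and let $D_j(x)$ be the set of minimizers. We call $\varphi_j^{c_j}$ the indirect utility.

An *equilibrium* consists of transfers with $\sum_j\varphi_j=0$, a probability $\nu$ on $Z$, and couplings $\gamma_j$ of $\mu_j$ and $\nu$ carried by $\{z\in D_j(x)\}$. The associated multi-marginal problem is to minimize $\int\bar c\,d\gamma$ over the couplings $\gamma$ of $\mu_0,\dots,\mu_N$, where
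$$\bar c(x_0,\dots,x_N)=\min_z\sum_jc_j(x_j,z).$$

By [2, Theorem 4], the transfers of one equilibrium, together with the couplings and product line of another, again form an equilibrium.

**Definition 1** *An equilibrium is* deterministic *if there are continuous maps $S_j:Z\to X_j$, with $S_0$ a homeomorphism, such that*
$$z\in D_j(x)\iff x=S_j(z),\qquad j=0,\dots,N.\tag{1}$$
*Its* matching map *is $G=(S_1,\dots,S_N)\circ S_0^{-1}$.*

Balanced transfers satisfying (1) give an equilibrium exactly when $S_j\#\nu=\mu_j$ for all $j$. The maps $S_1,\dots,S_N$ need not be injective.

**Lemma 1** *If there is a deterministic equilibrium, all equilibria have the same product line and the same couplings. Moreover, $(\mathrm{id},G)\#\mu_0$ is the only solution of the multi-marginal problem.*

**Proof.** The couplings of any equilibrium are carried by the sets (1). Hence its product line is $S_0^{-1}\#\mu_0$, and its couplings are determined. Next, by the balance condition, $\bar c(x)-\sum_j\varphi_j^{c_j}(x_j)$ is nonnegative and vanishes exactly on the graph of $G$. This graph carries exactly one coupling of the $\mu_j$. $\square$

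## 2.2 Data and assumptions

Until section 8, the data are as follows. Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $M\ge2$ be an integer, and put $\tau=M^{-2}$. The good has two varieties, $A$ and $B$, and
$$Z=X_0=\mathbb T\times\{A,B\},\qquad X_1=X_2=\mathbb T.$$
Densities always refer to the uniform probabilities on these spaces. Define $\pi_1,\pi_2:Z\to\mathbb T$ by
$$\pi_1(z,A)=\pi_1(z,B)=\pi_2(z,A)=z,\qquad\pi_2(z,B)=Mz.$$

Fix a Lipschitz function $K$ on $\mathbb T$ which equals $|y|^2/2$ near $0$ and is positive elsewhere. In the *reference market*, types are uniformly distributed and the producers' costs are
$$K(x-\pi_1(z))\qquad\text{and}\qquad\tau K(x-\pi_2(z)).$$
A consumer of type $x$ has cost $K(x-z)$, increased by $1+3\max K$ if $x$ and $z$ belong to different varieties.

A *market* is obtained by adding functions $h_j\in C^\infty(X_j\times Z)$ to these costs and giving the types probability densities $f_j\in C^\infty(X_j)$. Its *size* is
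$$\varepsilon=\sum_{j=0}^2\big(\|h_j\|_{C^4}+\|f_j-1\|_{C^2}\big).\tag{2}$$

One may take $K$ smooth, and then all the data are $C^\infty$. One may also take $K=\frac12\operatorname{dist}(\cdot,0)^2$. In that case, for small $\varepsilon$, the minimum defining $\bar c$ is attained in the consumer's variety. On that variety, $z\mapsto\nabla_xc_0(x,z)$ is injective where it is defined, and so are the maps $x\mapsto\nabla_zc_j(x,z)$ for $j=1,2$. These are the hypotheses under which $\bar c$ is twisted on splitting sets ([11], see [15, Proposition 2.3.4.2]). For either choice, the costs will be smooth, with invertible mixed Hessians, near every trade that takes place.

# 3 Generic equilibria are nowhere smooth

For a bounded function $f$, possibly vector valued, put
$$\operatorname{osc}(f;x,R)=\inf_c\Big(\frac1{|B_R|}\int_{B(x,R)}|f-c|^2\Big)^{1/2}.$$
Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^d$, and $x^1$ is the first coordinate of $x$. We say that $f$ is $\beta$-Hölder at $x$ if $|f(y)-f(x)|=O(|y-x|^\beta)$.

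**Theorem 1** *Let $d\ge1$ and $\beta\in(0,1)$. Let $M$ be even and large enough in terms of $d$ and $\beta$. There is $\varepsilon_0>0$ such that the markets of paragraph 2.2 of size less than $\varepsilon_0$ have the following properties.*

1. *Each of them has a deterministic equilibrium. The product line has a positive Hölder continuous density $\rho$, and the matching map $G$ is $C^1$.*

2. *Each of them is either* regular, *meaning that $\rho\in C^\beta(Z)$, or* rough, *meaning that*
$$\limsup_{R\to0}R^{-\beta}\operatorname{osc}(\rho;z,R)=\infty\quad\text{for every }z\in Z.\tag{3}$$
*In a rough market, none of $\rho$, $DG$ and the Hessians of the producers' indirect utilities is $\beta$-Hölder at any point.*

3. *If a market is regular, then every other market which differs from it only in the values of $f_1$ on the strip $\{0<x^1<1/4\}$ is rough.*

4. *The set of rough markets is open for the norm (2) and dense for the $C^\infty$ topology.*

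Property (3) also prevents $\rho$ from belonging to the Sobolev space $H^\beta(U)$, for any nonempty open set $U$. Otherwise $\int_U|\rho(y)-\rho(z)|^2|y-z|^{-d-2\beta}dy$ would be finite for almost every $z\in U$, and (3) would fail at such a point.

In the proof, $C$ denotes constants depending only on $d,\beta,K,M$. The size $\varepsilon$ is assumed small in terms of these.

# 4 Existence of deterministic equilibria

## 4.1 The market clearing equations

Our unknown is a pair $v=(v_1,v_2)$ of $C^2$ functions on $\mathbb T$ with zero mean. Assume that $\|v\|_{C^2}\le C\delta$ with $\delta$ small. Put $u_1=v_1$, $u_2=\tau v_2$, and
$$\varphi_j(z)=\min_x\{c_j(x,z)-u_j(x)\}\quad(j=1,2),\qquad\varphi_0=-\varphi_1-\varphi_2.$$

The minimum is attained near $\pi_j(z)$, where the function to be minimized is uniformly convex. So there is a unique minimizer $S_j(z)$. It solves $\nabla_xc_j(x,z)=\nabla u_j(x)$, and $\nabla\varphi_j(z)=\nabla_zc_j(S_j(z),z)$. By the implicit function theorem,
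$$DS_j=-(D^2_{xx}c_j-D^2u_j)^{-1}D^2_{xz}c_j,\qquad D^2\varphi_j=D^2_{zz}c_j+D^2_{zx}c_j\,DS_j.\tag{4}$$

It follows that $\|\varphi_j\|_{C^2}\le C(\delta+\varepsilon)$. By the same convexity argument, each consumer has a unique optimal quality. This defines a diffeomorphism $X_0\to Z$ which is $C^1$-close to the identity. Its inverse $S_0$ satisfies
$$\sum_{j=0}^2\nabla_zc_j(S_j(z),z)=0,\qquad DS_0=-(D^2_{zx}c_0)^{-1}\big(D^2_{zz}c_0+D^2\varphi_1+D^2\varphi_2\big).\tag{5}$$

We write $S_j^\sigma$ for the restriction of $S_j$ to the variety $\sigma$, lifted to $\mathbb R^d$. Let $m_j^\sigma=M$ if $(j,\sigma)=(2,B)$, and $m_j^\sigma=1$ otherwise. Then $S_j^\sigma(z)-m_j^\sigma z$ is periodic, with $C^1$ norm at most $C(\delta+\varepsilon)$. Hence each $S_j^\sigma$ is a diffeomorphism of $\mathbb R^d$.

In particular $S_1$ and $S_2$ are onto. This gives $\varphi_j^{c_j}=u_j$ for $j=1,2$, and so (1) holds.

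The measure $\nu=S_0^{-1}\#\mu_0$ has density $\rho=f_0(S_0)\det DS_0$. Let $\theta_j$ be the density of $S_j\#\nu$. We say that $v$ *clears the market* if $\theta_1=f_1$ and $\theta_2=f_2$. In that case we have a deterministic equilibrium.

With $w_j^\sigma=(m_j^\sigma)^d\rho^\sigma/\det DS_j^\sigma$, the change of variables formula reads
$$\begin{aligned}2\theta_1&=w_1^A\circ(S_1^A)^{-1}+w_1^B\circ(S_1^B)^{-1},\\ 2\theta_2&=w_2^A\circ(S_2^A)^{-1}+M^{-d}\sum_\ell w_2^B\circ(S_2^B)^{-1}(\cdot+\ell).\end{aligned}\tag{6}$$
Here and below, $\ell$ runs over $\{0,\dots,M-1\}^d$.

We now separate the principal part of these expressions. Let $H_j=D^2v_j\circ S_j$. Let $\xi(z)$ be the vector formed by $f_0(S_0(z))-1$ and the second derivatives of the $h_j$ at $(S_j(z),z)$. Then $\|\xi\|_{C^1}\le C\varepsilon$.

By (4) and (5), $\rho^\sigma$ and $w_j^\sigma$ are fixed smooth functions of $(H_1,H_2,\xi)$. Put $\tau_A=\tau$ and $\tau_B=1$. When $\xi=0$ we have
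$$DS_j^\sigma=m_j^\sigma(I-H_j)^{-1}\quad(j=1,2),\qquad DS_0^\sigma=I-H_1-\tau_\sigma H_2+O(|H|^2).$$
Therefore, with $p=\Delta v_1$ and $q=\Delta v_2$,
$$\begin{aligned}\rho^\sigma&=1-p\circ S_1^\sigma-\tau_\sigma\,q\circ S_2^\sigma+\text{remainder},\\ w_1^\sigma&=1-2p\circ S_1^\sigma-\tau_\sigma\,q\circ S_2^\sigma+\text{remainder},\\ w_2^\sigma&=1-p\circ S_1^\sigma-(1+\tau_\sigma)\,q\circ S_2^\sigma+\text{remainder}.\end{aligned}\tag{7}$$
Each remainder has the form $\Phi(H_1,H_2,\xi)$, where $\Phi$ is a fixed smooth function such that
$$\Phi(0)=0,\qquad\partial_{H_1}\Phi(0)=\partial_{H_2}\Phi(0)=0.\tag{8}$$

A producer of category 1 has two possible colleagues, one for each variety. They are given by the maps
$$E=S_2^A\circ(S_1^A)^{-1},\qquad F=S_2^B\circ(S_1^B)^{-1},$$
which are $C^1$-close to $x\mapsto x$ and $x\mapsto Mx$. Define
$$P\phi(y)=M^{-d}\sum_\ell\phi(F^{-1}(y+\ell)).$$
Inserting (7) into (6), we obtain
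$$\begin{aligned}2(f_1-\theta_1)&=4p+q\circ F+\tau\,q\circ E-e_1,\\ 2(f_2-\theta_2)&=(3+\tau)q+p\circ E^{-1}+Pp-e_2.\end{aligned}\tag{9}$$
The error $e_j$ is the sum of $-2(f_j-1)$ and of the remainders, composed and averaged as in (6). Note that $E$, $F$ and $P$ depend on $v$.

## 4.2 Solving the equations

Fix $\alpha\in(0,\beta)$ with $(2M)^\alpha\le6/5$. We write $[\cdot]_\alpha$ for the Hölder seminorm on $\mathbb R^d$.

**Proposition 1** *Every market of small size is cleared by some $v$ with $\|v\|_{C^{2,\alpha}}\le C\varepsilon$.*

**Proof.** Let $\mathcal B$ be the set of pairs with zero mean such that $[p]_\alpha\le\delta$ and $[q]_\alpha\le\delta$. By the Schauder estimates, $\|v\|_{C^{2,\alpha}}\le C\delta$ on $\mathcal B$. Thus $\mathcal B$ is convex and compact in $C^2$.

Since $f_j-\theta_j$ has zero mean, we can define a pair $\hat v$ with zero mean by
$$\Delta\hat v_1=p-\tfrac12(f_1-\theta_1),\qquad\Delta\hat v_2=q-\tfrac2{3+\tau}(f_2-\theta_2).$$
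This cancels the first term on each right-hand side of (9).

By (8), $[e_j]_\alpha\le C(\delta^2+\varepsilon)$. The maps $E^{\pm1}$ and $F^{\pm1}$ are $2M$-Lipschitz. Hence
$$[\Delta\hat v_j]_\alpha\le\tfrac65\max\Big(\frac{1+\tau}4,\frac2{3+\tau}\Big)\delta+C(\delta^2+\varepsilon)\le\tfrac45\delta+C(\delta^2+\varepsilon).$$
Take $\delta=10C\varepsilon$, with this last constant $C$. For small $\varepsilon$, the map $v\mapsto\hat v$ sends $\mathcal B$ into itself.

If $v^n\to v$ in $C^2$, then $\theta_j^n\to\theta_j$ uniformly. By compactness of $\mathcal B$, $\hat v^n\to\hat v$ in $C^2$. Schauder's fixed point theorem gives a fixed point, and a fixed point clears the market. $\square$

This proves assertion 1 of Theorem 1.

The producers' indirect utilities are unique up to constants. Indeed, let $u_j'$ be the indirect utility for other equilibrium transfers $\varphi_j'$. It is Lipschitz, and it touches $c_j(\cdot,z)-\varphi_j'(z)$ from below at $S_j(z)$. Hence $\nabla u_j'=\nabla u_j$ almost everywhere.

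# 5 Propagation of oscillations

## 5.1 A local seminorm

For a bounded function $f$ on $\mathbb R^d$, define
$$\Omega(f;x,r)=\sup_{R\ge r}\,(r/R)^\beta\operatorname{osc}(f;x,R).$$
Taking larger balls into account allows us to pass from Laplacians to Hessians. The following lemma is proved in the appendix.

**Lemma 2**

1. *$\Omega(\cdot\,;x,r)$ is a seminorm, bounded by $\|f\|_\infty$ and by $\|f\|_{C^1}r^\beta$.*

2. *Let $m>0$, and let $S$ be a diffeomorphism of $\mathbb R^d$ with $|m^{-1}DS-I|\le\eta$, where $\eta$ is small. Then*
$$\Omega(f\circ S;x,r)=(1+O(\eta))\,\Omega(f;S(x),mr).$$

3. *Suppose that $|\Phi(H,\xi)-\Phi(H',\xi')|\le a|H-H'|+b|\xi-\xi'|$ on a closed convex set containing the values of $(H,\xi)$. Then $\Omega(\Phi(H,\xi))\le a\,\Omega(H)+b\,\Omega(\xi)$ at every $(x,r)$.*

4. *For $w\in C^2(\mathbb T)$, we have $\Omega(D^2w;x,r)\le C\,\Omega(\Delta w;x,r)$.*

## 5.2 The tree of colleagues

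Let $v$ be given by Proposition 1. A *node* is a triple $(j,x,r)$, with $j\in\{1,2\}$, $x\in\mathbb T$ and radius $r>0$. Its *value* is $\Omega(\Delta v_j;x,r)$.

The *parent* of $(1,x,r)$ is $(2,F(x),Mr)$, and the parent of $(2,y,r)$ is $(1,E^{-1}(y),r)$. Thus $(1,x,r)$ has the single child $(2,E(x),r)$, while $(2,y,r)$ has the $M^d$ children $(1,F^{-1}(y+\ell),r/M)$.

For a given node, let $n$ be its value, $n^+$ the value of its parent, and $n^-$ the largest value of a child.

**Lemma 3** *At every node of radius $r$,*
$$n^-\le n+C\varepsilon r^\beta,\qquad n^+\le7n+C\varepsilon r^\beta.\tag{10}$$

**Proof.** By (8), the remainders have Lipschitz constant $C\varepsilon$ in $(H_1,H_2)$ and $C$ in $\xi$. So Lemma 2 gives, at the node $(j,x,r)$,
$$\Omega(e_j;x,r)\le C\varepsilon(n+n^++n^-+r^\beta).\tag{11}$$

The left-hand sides of (9) vanish. In each equation, the first three terms on the right correspond to the node, its parent and its children, in that order. With $a=4$ or $a=3+\tau$, it follows that
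$$|an-n^+|\le n^-+C\varepsilon(n+n^++n^-+r^\beta).$$
Since $3\le a\le4$, for small $\varepsilon$ this implies
$$n\le\tfrac25(n^++n^-)+C\varepsilon r^\beta,\qquad n^+\le5n+2n^-+C\varepsilon r^\beta.\tag{12}$$

Fix a node, and let $V$ be the supremum of the values of its strict descendants. It is finite because $p$ and $q$ are bounded. All descendants have radius at most $r$. Applying the first inequality of (12) to each of them, we get
$$V\le\tfrac25\big(\max(n,V)+V\big)+C\varepsilon r^\beta.$$
Hence either $V\le n$ or $V\le5C\varepsilon r^\beta$. This proves the first inequality of (10). The second now follows from (12). $\square$

The second inequality of (10) is the important one. A node inherits a fixed fraction of its parent's oscillation, and its descendants cannot cancel it.

## 5.3 The alternative

**Proposition 2** *Assume that $M^\beta\ge98$. Then either $\|v\|_{C^{2,\beta}}\le C\varepsilon$, or each of $p$, $q$ and $\rho$ has property (3) at every point.*

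**Proof.** Let $Q=E^{-1}\circ F$. Two applications of Lemma 3 give
$$\Omega(p;Q(x),Mr)\le49\,\Omega(p;x,r)+C\varepsilon r^\beta.$$
So there is a constant $C_*$ such that the function $s(x,r)=r^{-\beta}\Omega(p;x,r)-C_*\varepsilon$ satisfies
$$s(x,r)\ge2\,s(Q(x),Mr).\tag{13}$$

Suppose first that $s\le0$ everywhere. By (10), every node then has value at most $C\varepsilon r^\beta$. By Lemma 2, $\operatorname{osc}(D^2v_j;x,r)\le C\varepsilon r^\beta$ for all $x$ and $r$. Campanato's characterization of Hölder spaces [7] gives $\|v\|_{C^{2,\beta}}\le C\varepsilon$.

Suppose now that $s_0=s(x_0,r_0)>0$ for some $(x_0,r_0)$, and put $r_k=r_0M^{-k}$. By (13), $s(x,r_k)\ge2^ks_0$ whenever $Q^k(x)\in x_0+\mathbb Z^d$.

The map $Q^{-1}$ is $(1+C\varepsilon)/M$-Lipschitz on $\mathbb R^d$. Hence any point $x'$ lies within distance $\sqrt d\,(1+C\varepsilon)^kM^{-k}$ of such an $x$. For all $R\ge r_k$ we then have
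$$B(x,R)\subset B(x',L_kR),\qquad L_k=1+\sqrt d\,(1+C\varepsilon)^k/r_0.$$
Consequently
$$r_k^{-\beta}\,\Omega(p;x',r_k)\ge L_k^{-d/2-\beta}\,2^ks_0\longrightarrow\infty,\tag{14}$$
provided $\varepsilon$ is small. The smallness required does not depend on $r_0$.

The left-hand side of (14) equals $\sup_{R\ge r_k}R^{-\beta}\operatorname{osc}(p;x',R)$. So $p$ has property (3) at $x'$. The second inequality of (10), at the nodes $(2,y,r_k)$, gives the same conclusion for $q$.

It remains to treat $\rho$. By (7) and the first equation of (9), up to remainders,
$$\rho^A=1-(p+\tau\,q\circ E)\circ S_1^A,\qquad\rho^B=1+(3p+\tau\,q\circ E-e_1)\circ S_1^B.$$
The remainders obey the bound (11) at the node $(1,S_1^\sigma(z),r)$. Using (10) and $\tau\le1/4$, we find
$$\Omega(\rho^\sigma;z,r)\ge\tfrac12\,\Omega(p;S_1^\sigma(z),r)-C\varepsilon r^\beta.$$
Together with (14), this proves (3). $\square$

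In the first case of Proposition 2 we have $\rho\in C^\beta$, so the market is regular. In the second case it is rough, and $\rho$, $D^2u_1$, $D^2u_2$ are not $\beta$-Hölder at any point.

To treat $DG$, note that $\sum_jD^2_{zz}c_j$ is invertible at every trade. The first equation of (5) therefore expresses $S_0^{-1}(x)$, locally, as a smooth function of $(x,G(x))$. If $DG$ were $\beta$-Hölder at $x$, then so would be $D(S_0^{-1})$, and $\rho$ would be $\beta$-Hölder at $S_0^{-1}(x)$. This completes the proof of assertion 2.

# 6 Regular markets are exceptional

The first equation of (9) determines $q(y)$ from any one of the $M^d$ preimages of $y$ under $F$. We shall see that, in $C^{2,\beta}$, part of these equations already determines $v$. The remaining ones are then constraints on the data.

Choose a smooth periodic function $\chi$ of $x^1$ which vanishes near $[0,1/4]$ and satisfies $\chi(x^1)+\chi(x^1+\frac12)=2$. Put
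$$P_\chi\phi(y)=M^{-d}\sum_\ell\chi\Big(\frac{y+\ell}M\Big)\,\phi(F^{-1}(y+\ell)).$$
Since $M$ is even, $P_\chi1=1$ and $P_\chi(q\circ F)=q$.

Given a small $v$, let $\mathcal Gv$ be the pair with zero mean whose Laplacians are, up to additive constants,
$$\big(e_2-(3+\tau)q-Pp\big)\circ E\qquad\text{and}\qquad P_\chi\big(e_1-4p-\tau\,q\circ E\big).\tag{15}$$
By (9), a pair which clears the market is a fixed point of $\mathcal G$.

Moreover, $\mathcal G$ *does not depend on the values of $f_1$ on the strip* $\{0<x^1<1/4\}$. Indeed, $f_1$ enters only through $P_\chi f_1$, and $F^{-1}(y+\ell)$ is uniformly close to $(y+\ell)/M$.

**Proposition 3** *Let $M$ be even and large enough in terms of $d$ and $\beta$, and let $C_0>0$. If $\varepsilon$ is small and the market has size at most $\varepsilon$, then $\mathcal G$ has at most one fixed point with $\|v\|_{C^{2,\beta}}\le C_0\varepsilon$.*

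**Proof.** The maps $E$ and $F$ depend on $v$, so comparing two pairs costs a derivative. We therefore construct a smoother fixed point and compare all the others with it.

Put $|\phi|_0=[\phi]_\beta$ and $|\phi|_1=\|\nabla\phi\|_\infty+[\nabla\phi]_\beta$. For $i=0,1$, let
$$\|v\|_i=\max\big(|p|_i/10,\ |q|_i\big).$$
On pairs with zero mean, this norm is equivalent to the $C^{2+i,\beta}$ norm.

*Step 1: the linear part.* Suppose that $\varepsilon$ and $\|v\|_i$ are small. Each summand of $P_\chi\phi$ equals $(\chi\cdot\phi\circ J)((y+\ell)/M)$, where $J(x)=F^{-1}(Mx)$ is $C^{1+i}$-close to the identity. Since $P_\chi1=1$, we may assume that $\phi$ has zero mean. It follows that
$$|P_\chi\phi|_i\le C'M^{-\beta}|\phi|_i,$$
with $C'$ independent of $M$. The same bound holds for $P$. We require that $C'M^{-\beta}\le1/200$.

Composition with $E$ multiplies $|\cdot|_i$ by at most $1.1$. Now freeze $E$ and $F$, and drop $e_1$ and $e_2$ from (15). The resulting linear map has norm at most
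$$\max\Big(\frac{1.1\,(3+\tau+10/200)}{10},\ \frac{40+1.1\,\tau}{200}\Big)\le\frac25\tag{16}$$
for $\|\cdot\|_i$.

*Step 2: an invariant ball.* Let $\|v\|_1\le\delta$. The maps $S_j^\sigma$ and their inverses then have bounded first and second derivatives, and $\|\xi\|_{C^2}\le C\varepsilon$. By (8), $\|e_j\|_{C^{1,\beta}}\le C(\delta^2+\varepsilon)$. Hence
$$\|\mathcal Gv\|_1\le\tfrac25\delta+C(\delta^2+\varepsilon).$$
So $\mathcal G$ preserves the ball $\mathcal B_1=\{\|v\|_1\le C_1\varepsilon\}$, for a suitable constant $C_1$.

*Step 3: comparison.* Let $v\in\mathcal B_1$, and let $v'$ be a pair with $\|v'\|_0=O(\varepsilon)$. We claim that
$$\|\mathcal Gv-\mathcal Gv'\|_0\le\tfrac12\|v-v'\|_0.\tag{17}$$

Primes will denote the objects built from $v'$. The first-order conditions give $\|S_j-S_j'\|_\infty\le C\|v-v'\|_0$. Since $D^2v$ is Lipschitz, (4) and (5) give the same bound in $C^1$. The unprimed maps have bounded second derivatives, so this $C^1$ bound passes to the inverses and compositions which occur in (15).

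Let $S$ be one of these maps. From the identity
$$\phi\circ S-\phi\circ S'=(S-S')\cdot\int_0^1\nabla\phi\big(S'+t(S-S')\big)\,dt$$
we obtain
$$\|\phi\circ S-\phi\circ S'\|_{C^\beta}\le C\|\phi\|_{C^{1,\beta}}\|v-v'\|_0.\tag{18}$$

Take $\phi=p$ and $\phi=q$ in (18). We see that replacing $(E,F)$ by $(E',F')$ changes the linear part of $\mathcal Gv$ by at most $C\varepsilon\|v-v'\|_0$. After this replacement, (16) bounds the difference of the linear parts by $\frac25\|v-v'\|_0$.

Next apply (18) to $D^2v_j$, $D^2h_j$ and $f_j-1$. Their $C^{1,\beta}$ norms are $O(\varepsilon)$. In each composed remainder, the arguments $H_j$ thus change by at most $C\|v-v'\|_0$ in $C^\beta$. The argument $\xi$, and the terms containing $f_1$ and $f_2$, change by at most $C\varepsilon\|v-v'\|_0$.

By (8), $\partial_H\Phi$ has $C^\beta$ norm $O(\varepsilon)$ along the segment joining the two sets of arguments. So the error terms contribute $O(\varepsilon)\|v-v'\|_0$ in total, and (17) follows.

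*Conclusion.* The ball $\mathcal B_1$ is complete for $\|\cdot\|_0$. By (17), it contains a fixed point $v^*$. By (17) again, every fixed point with $\|v'\|_{C^{2,\beta}}\le C_0\varepsilon$ equals $v^*$. $\square$

**End of the proof of Theorem 1.** Suppose that two regular markets differ only in the values of $f_1$ on the strip. Let $\varepsilon$ be the larger of their sizes. By Proposition 2, they are cleared by pairs of $C^{2,\beta}$ norm at most $C\varepsilon$. These pairs are fixed points of the same map $\mathcal G$, so they coincide. The density $\theta_1$ depends only on $v$, the costs and $f_0$. Hence the two densities $f_1$ coincide, which proves assertion 3.

Adding to $f_1$ an arbitrarily small, nonzero smooth function with zero mean, supported in the strip, therefore makes a regular market rough. So rough markets are dense.

Finally, let regular markets converge, for the norm (2), to a market of size less than $\varepsilon_0$. Their clearing pairs are bounded in $C^{2,\beta}$ by $C\varepsilon_0$. A subsequence converges in $C^2$ to a $C^{2,\beta}$ pair which clears the limit market. By Lemma 1, the limit market is regular. So rough markets form an open set. $\square$

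# 7 An example, and the case of one producer

## 7.1 Weierstrass's function as a product line

Let $M\ge2$, and let $\kappa$ be the root in $(0,1)$ of
$$\tau\kappa^2-(11+3\tau)\kappa+1=0.\tag{19}$$
It lies between $1/12$ and $1/11$. Put
$$W(z)=\sum_{k\ge0}\kappa^k\cos(2\pi M^kz^1).$$

**Proposition 4** *In the reference market, add $-t\pi^{-2}\cos(2\pi z^1)$ to the consumers' cost of variety $B$. For small $t$, there is a deterministic equilibrium, and*
$$\rho^A=1-t(1-3\tau\kappa)W,\qquad\rho^B=1+t(3-\tau\kappa)W.$$

**Proof.** Let $\nu$ have these densities. Multiplication by $M$ pushes $W\,dz$ forward to $\kappa W\,dz$. Using (19), we find that $\pi_1\#\nu$ and $\pi_2\#\nu$ have densities
$$1+t(1+\tau\kappa)W\qquad\text{and}\qquad1-4t\kappa W.$$
Write them as $1-\psi_1''$ and $1-\psi_2''$, where the $\psi_j$ are periodic functions of the first coordinate. Take
$$\varphi_1=\psi_1\circ\pi_1,\qquad\varphi_2=\tau\,\psi_2\circ\pi_2,\qquad\varphi_0=-\varphi_1-\varphi_2.$$

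For small $t$, (1) holds with $S_j=(\mathrm{id}-\nabla\psi_j)\circ\pi_j$ for $j=1,2$, and $S_0=\mathrm{id}+\nabla(h_0+\varphi_1+\varphi_2)$. The Jacobian of $\mathrm{id}-\nabla\psi_j$ is $1-\psi_j''$, so $S_j\#\nu$ is uniform for $j=1,2$.

On variety $A$, the Jacobian of $S_0$ is
$$1-t(1+\tau\kappa)W+4t\tau\kappa W=\rho^A.$$
On variety $B$, it is
$$1+4t\cos(2\pi z^1)-t(1+\tau\kappa)W(z)+4t\kappa W(Mz)=\rho^B(z),$$
because $\cos(2\pi z^1)+\kappa W(Mz)=W(z)$. So $S_0\#\nu$ is uniform too. $\square$

For $M\ge12$ we have $\kappa M>1$, and $W$ is nowhere differentiable by Hardy's theorem [8]. For $M$ as in Theorem 1 we have $\kappa M^\beta>1$, and the Fourier coefficients of $W$ show that $W\notin C^\beta$. This market is then rough for small $t\ne0$, and so are all markets near it.

## 7.2 One category of producers

Indifference among producers does not by itself cause the irregularity.

**Proposition 5** *Let $M\ge2$, and remove either category of producers from the model of paragraph 2.2. Then every market of small size has a deterministic equilibrium in which $\rho$ and $G$ are $C^\infty$.*

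**Proof.** Let $j$ be the remaining category. The construction of section 4 applies, and (9) becomes
$$2(f_j-\theta_j)=a\,\Delta v_j-e_j,\qquad a=4\ \text{ or }\ a=3+\tau.$$
The proof of Proposition 1 gives a small $C^{2,\alpha}$ solution.

The finitely many qualities $z$ chosen by type $x$ solve $\nabla_xc_j(x,z)=\nabla u_j(x)$. Locally, they are smooth functions of $(x,\nabla v_j(x))$. By (5), so are the types of their buyers. Hence $e_j(x)$ is a smooth function of $(x,\nabla v_j(x),D^2v_j(x))$, and its derivative in the last argument is $O(\varepsilon)$.

The clearing equation is therefore a local, smooth, uniformly elliptic equation. By Schauder theory [7], $v_j\in C^\infty$. $\square$

# 8 A connected quality space

In this last section, $N\ge1$ is arbitrary. Let $Z=X_0=[0,1]$ and $X_j=\mathbb R/\mathbb Z$ for $j\ge1$, with uniformly distributed types. Let $\pi_j:[0,1]\to\mathbb R$ be smooth, with $\pi_j'>0$ and $\pi_j(1)-\pi_j(0)\ge1$. The costs are
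$$c_0(x,z)=\tfrac12(x-z)^2+g(z),\qquad c_j(x,z)=\tfrac\lambda2\operatorname{dist}(x,\pi_j(z))^2.$$
The consumers now satisfy the Spence–Mirrlees condition of [2] on all of $Z$.

Call two qualities $z,z'$ *tied* if $\pi_j(z)-\pi_j(z')\in\mathbb Z$ for some $j$. Let $\Sigma$ be the set of points of $(0,1)$ that are joined to $0$ or to $1$ by a finite chain of ties. It is at most countable.

**Theorem 2** *Assume that no chain of ties joins $0$ to $1$. For every small $\lambda>0$, there is a quadratic polynomial $g$, with coefficients $O(\lambda)$, for which this market has a deterministic equilibrium. The density $\rho$ lies between $1/2$ and $3/2$ and has one-sided limits everywhere.*

*For all but countably many of these $\lambda$, the set of jumps of $\rho$ in $(0,1)$ is exactly $\Sigma$, and $G$ is not differentiable at any point of $S_0(\Sigma)$.*

**Proof.** *The equilibrium.* Let $\mathcal R$ be the closure of the step functions in $L^\infty(0,1)$. Its elements have one-sided limits everywhere.

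For $\rho\in\mathcal R$, let $\theta_j$ be the density of the image of $\rho\,dz$ under $\pi_j$ modulo 1. Let $\psi_j$ be the periodic function with zero mean such that $\psi_j''=\int_0^1\rho-\theta_j$. Put
$$\Psi=\sum_{j\ge1}\psi_j\circ\pi_j,\qquad\mathcal A\rho=\Psi''-\int_0^1\Psi''.$$
Then $\mathcal A$ is a bounded linear operator on $\mathcal R$. For small $\lambda$, the function
$$\rho=\sum_{k\ge0}\lambda^k\mathcal A^k1$$
is a probability density between $1/2$ and $3/2$, and $\rho=1+\lambda\mathcal A\rho$.

For this $\rho$, set $\varphi_j=\lambda\psi_j\circ\pi_j$ and $\varphi_0=-\lambda\Psi$. Define $g$ by $g(0)=0$ and
$$g'(z)=-\lambda\big((1-z)\Psi'(0)+z\Psi'(1)\big).$$
The derivative of $c_0(x,\cdot)-\varphi_0$ is then $S_0(z)-x$, where $S_0(z)=\int_0^z\rho$. This gives (1) for the consumers, and $S_0$ pushes $\rho\,dz$ forward to $\mu_0$.

Since $\pi_j$ covers the circle, a producer's problem amounts to minimizing $\frac12(x-y)^2-\psi_j(y)$ over $y\in\mathbb R$. This function is $C^1$, and it is convex because its second derivative is $\theta_j\ge0$. So (1) holds with
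$$S_j=(\mathrm{id}-\psi_j')\circ\pi_j\pmod1.$$
The derivative of $\mathrm{id}-\psi_j'$ is $\theta_j$, so $S_j$ pushes $\rho\,dz$ forward to $\mu_j$. We have a deterministic equilibrium.

*The jumps.* Extend $\rho$ by zero, and let $J(z)=\rho(z+)-\rho(z-)$ for $z\in[0,1]$. Each $\psi_j'$ is continuous. Taking jumps in $\rho=1+\lambda\mathcal A\rho$, we get for $0<z<1$
$$J(z)=-\lambda\sum_{z'}a(z,z')J(z'),\qquad a(z,z')=\sum_{j:\ \pi_j(z')-\pi_j(z)\in\mathbb Z}\frac{\pi_j'(z)^2}{\pi_j'(z')}.$$
The sum over $z'$ is finite, and $a(z,z')>0$ exactly when $z$ and $z'$ are tied.

Each $J(z)$ is a power series $\sum_k\lambda^kJ_k(z)$, convergent when $|\lambda|\,\|\mathcal A\|<1$. We have $J_0(0)=1$, $J_0(1)=-1$, and $J_0=0$ on $(0,1)$. At interior points,
$$J_{k+1}(z)=-\sum_{z'}a(z,z')J_k(z').$$

Let $k(z)$ be the length of a shortest chain from $z$ to $\{0,1\}$, with $k(z)=\infty$ if there is none. By induction, $J_k(z)=0$ for $k<k(z)$. In particular $J=0$ on $(0,1)\setminus\Sigma$.

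A point $z\in\Sigma$ is joined to exactly one endpoint $e$. A second induction shows that $J_{k(z)}(z)$ is nonzero, with the sign of $(-1)^{k(z)}J_0(e)$. So $J(z)$ is a nonzero analytic function of $\lambda$. Since $\Sigma$ is at most countable, only countably many $\lambda$ make one of these jumps vanish.

Finally, let $G_j$ denote the lift $(\mathrm{id}-\psi_j')\circ\pi_j\circ S_0^{-1}$. The quality $z=S_0^{-1}(x)$ satisfies
$$x=z+g'(z)+\lambda\sum_j\pi_j'(z)\big(\pi_j(z)-G_j(x)\big).$$
The right-hand side has $z$-derivative $1+O(\lambda)$. So $S_0^{-1}$ is differentiable wherever $G$ is. But $S_0^{-1}$ has a corner at $S_0(z)$ whenever $\rho$ jumps at $z$. $\square$

If $N=1$, the set $\Sigma$ is finite. Two categories of producers suffice to make it dense.

**Corollary 1** *Take $N=2$, $\pi_1(z)=\sqrt5\,z$ and $\pi_2(z)=\sqrt7\,z$. For all but countably many small $\lambda$, and with $g$ as in Theorem 2, the density $\rho$ is continuous on no interval and the matching map is $C^1$ on no interval.*

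**Proof.** Put $a=1/\sqrt5$ and $b=1/\sqrt7$, so that $a+b<1$. Chains starting at $0$ stay in $a\mathbb Z+b\mathbb Z$, which does not contain $1$.

On $[0,a+b)$, send $z$ to $z+a$ if $z<b$, and to $z-b$ otherwise. This map joins tied points, and it is an irrational rotation. So $\Sigma$ is dense in $[0,a+b)$. Translating by multiples of $a$, we see that it is dense in $[0,1]$. $\square$

# Appendix

## Proof of Lemma 2

**Assertion 1.** The oscillation is a seminorm. It is bounded by $\|f\|_\infty$, and by $\|f\|_{C^1}\min(1,R)\le\|f\|_{C^1}R^\beta$.

**Assertion 2.** The image of $B(x,R)$ is contained in $B(S(x),(1+\eta)mR)$, and $\det DS\ge((1-\eta)m)^d$. Hence
$$\operatorname{osc}(f\circ S;x,R)\le\Big(\frac{1+\eta}{1-\eta}\Big)^{d/2}\operatorname{osc}\big(f;S(x),(1+\eta)mR\big).$$
This gives the upper bound. The lower bound follows by applying it to $S^{-1}$.

**Assertion 3.** On each ball, compare $\Phi(H,\xi)$ with the value of $\Phi$ at the mean of $(H,\xi)$.

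**Assertion 4.** This is Campanato's comparison argument [7]. Let $B=B(x,R)$, and let $c$ be the mean of $\Delta w$ on $B$. Let $w_0$ be the Newtonian potential of $(\Delta w-c)1_B$. Then
$$\|D^2w_0\|_{L^2(\mathbb R^d)}=\|\Delta w-c\|_{L^2(B)},$$
and $D^2(w-w_0)$ is harmonic in $B$. The interior gradient estimate for harmonic functions gives, for $0<t\le1/2$,
$$\operatorname{osc}(D^2w;x,tR)\le Ct\operatorname{osc}(D^2w;x,R)+Ct^{-d/2}\operatorname{osc}(\Delta w;x,R).$$
Multiply by $(r/tR)^\beta$ and take the supremum over $tR\ge r$. We get
$$\Omega(D^2w;x,r)\le Ct^{1-\beta}\,\Omega(D^2w;x,r)+Ct^{-d/2-\beta}\,\Omega(\Delta w;x,r).$$
The left-hand side is finite. It suffices to choose $t$ with $Ct^{1-\beta}\le1/2$. $\square$
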